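# The Exact Price of Overbidding in Stochastic First Price Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bidder who observes the value of an item only by winning it has good reason to stay above the optimal bid. We determine what this costs in repeated stochastic first-price auctions, instance by instance and with exact constants, for strategies that underbid at round $t$ with probability at most $t^{-\gamma+o(1)}$. When the distribution of the opponents' maximal bid is unknown, we prove a regret lower bound governed by an explicit information function. For $\gamma>1$, a single algorithm attains it on all regular instances up to a factor $1+o(1)$. For locally quadratic utilities, the best strategy that overbids against every bid distribution has regret equivalent to an explicit multiple of $T^{1/3}\log^{2/3}T$. This exceeds the regret of the non-overbidding algorithm UCBid1+ by a factor of about $4.97(\gamma\log T)^{2/3}$, whatever the instance. When the bid distribution is known, the optimal regret of overbidding strategies is an explicit multiple of $\log^2T$, which closes a gap left by Achddou, Cappé and Garivier.

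## 1 Introduction

We study a buyer who repeatedly takes part in first-price auctions for an item, such as an advertising slot, whose value she must learn. A bid that is too high wastes money, while a bid that is too low also slows down learning. Many algorithms are therefore designed to exceed the optimal bid with high probability. This also certifies that the winning rate is at least that of the optimal policy.

Achddou, Cappé and Garivier (2021b), hereafter ACG, analyze two such algorithms. UCBid1 knows the distribution of the opponents' bids and has regret $O(\log^2T)$ on smooth instances. O-UCBid1 does not know it and has regret $O(\sqrt{T\log T})$. The lower bound that ACG give for overbidding strategies is only of order $\log T$. Their fast rate $O(T^{1/3+\varepsilon})$ for unknown distributions comes from a third algorithm, UCBid1+, which gives up overbidding. We ask how far these bounds can be improved, and whether giving up overbidding is necessary.

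**Model.** At round $t$ the bidder submits $B_t\in[0,1]$, possibly at random, and then observes the opponents' maximal bid $M_t$. If $M_t\le B_t$, she pays $B_t$ and receives and observes $V_t$. The sequences $(V_t)$ and $(M_t)$ are i.i.d. in $[0,1]$ and independent of each other. The values have mean $v$, and $M_t$ has cumulative distribution function (CDF) $F$.

Let $\psi_F(u)$ be the largest maximizer of $(u-b)F(b)$ on $[0,\min(u,1)]$, which exists by upper semicontinuity. The optimal bid is $b^*=\psi_F(v)$. The utility, the gap and the regret are
$$U(b)=(v-b)F(b),\qquad \Delta(b)=U(b^*)-U(b),\qquad R_T=\sum_{t\le T}\mathbb E\,\Delta(B_t).$$
Given a strategy and a family of environments, let $\delta_t$ be the supremum of $\mathbb P(B_t<b^*)$ over the family. The strategy is **$\gamma$-overbidding** on the family if $\delta_t\le t^{-\gamma+o(1)}$. The lower bound proof of ACG uses the same uniformity over environments.

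**Related Works.** Weed, Perchet and Rigollet (2016) obtained $O(\log^2T)$ regret by overbidding in second-price auctions. Achddou, Cappé and Garivier (2021a) proved a $\log T$ lower bound for overbidding in that setting, and we borrow their idea of using a different alternative at each round. Minimax rates for first-price auctions under various kinds of feedback are given by Han, Zhou and Weissman (2020), Cesa-Bianchi et al. (2024) and Foscari, Tullii and Perchet (2026).

When $v$ is known, our problem mirrors posted pricing with full feedback, where the exponent $1/3$ is understood. Huang, Mansour and Roughgarden (2018) found the sample complexity $\tilde\Theta(\varepsilon^{-3/2})$ under a monotone hazard rate. Dai, Lin and Slivkins (2026) proved $\tilde\Theta(T^{1/3})$ minimax regret and near instance-optimality. Their lower bounds concern the worst of several nearby distributions and match up to logarithmic factors, so they cannot detect the cost studied here.

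Our change of measure follows Lai and Robbins (1985). An overbidding strategy is an upper confidence bound for $b^*$, and the closest statistical work concerns confidence sets under shape constraints. Dümbgen (2003) obtained sharp constants for bands around monotone curves in Gaussian white noise, using multiscale tests and triangular least favorable perturbations. Cai, Low and Xia (2013) gave function-by-function benchmarks up to constant factors. We adapt these ideas, using product tests as in Waudby-Smith and Ramdas (2024). The limit law of UCBid1+ is a case of cube-root asymptotics (Chernoff, 1964; Kim and Pollard, 1990), which Prasad (2008) applied to empirical prices.

**Contributions.** Section 2 defines the information function. Section 3 raises the lower bound for known $F$ from $\log T$ to $\log^2T$, with the exact constant. Section 4 contains the main results, for unknown $F$: a lower bound that holds at each individual instance, and an algorithm that matches it to first order without knowing the smoothness of the instance. It also replaces the $O(T^{1/3+\varepsilon})$ bound for UCBid1+ by an asymptotic equivalent on quadratic instances. Section 5 gives examples. The proofs are in the appendix.

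## 2 Properties of Regular Instances

Where $F$ has a positive density $f$, let $\phi(x)=x+F(x)/f(x)$, so that $U'=(v-\phi)f$. We write
$$s=v-b^*,\qquad q=F(b^*),\qquad Y(b)=\int_{b^*}^b(\phi(x)-v)\,dx .$$

**Definition 1.** An instance is *regular* if $U$ has a unique maximizer, $0<b^*<v<1$, and there is a compact interval $I\subset(0,v)$ around $b^*$ on which $F$ is positive, $f$ is continuous and positive, and $\phi$ is strictly increasing. It is *quadratic* if, in addition, $p=\phi'(b^*)$ exists and is positive.

**Lemma 1.** *The map $\psi_F$ is nondecreasing for every $F$. On a regular instance, $\phi(b^*)=v$, $f(b^*)=q/s$, and $\Delta(b)\sim(q/s)Y(b)$ as $b\to b^*$. Moreover, $\Delta$ is bounded away from zero outside any neighborhood of $b^*$. On a quadratic instance,*
$$\Delta(b)\sim\frac{qp}{2s}(b-b^*)^2\quad(b\to b^*),\qquad \psi_F(u)-b^*\sim\frac{u-v}{p}\quad(u\to v),$$
*and, on all of $[0,1]$, $\Delta(b)\asymp(b-b^*)^2$ and $|F(b)-q|=O(|b-b^*|)$.*

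The cost of overbidding depends on the class of distributions against which it is guaranteed. We consider the following classes, each combined with all laws of $V_t$ and described by two slopes $(\alpha,\lambda)$.

- $\mathcal C_{\rm all}$ contains all CDFs on $[0,1]$. We set $\alpha=0$ and $\lambda=\infty$.
- For $\lambda\in(1,\infty]$, $\mathcal C_\lambda$ contains the distributions with a density that is continuous and positive on $(0,1)$, such that all difference quotients of $\phi$ lie in $(1,\lambda)$. We set $\alpha=1$.

Thus $\mathcal C_\infty$ expresses the strict log-concavity assumed by ACG, and a finite $\lambda$ corresponds to their upper bound on $\phi'$.

**Definition 2.** An instance is *admissible* for $\mathcal C_{\rm all}$ if it is regular. It is admissible for $\mathcal C_\lambda$ if $F\in\mathcal C_\lambda$, $0<v<1$, and $\phi(b)-v=O(b-b^*)$ as $b\downarrow b^*$.

The last condition is automatic for finite $\lambda$, and it also follows from Assumption 2 of ACG. All admissible instances are regular. Define
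$$\Phi_{u,b}(x)=\begin{cases}u-\alpha(b-x),&x\le b,\\ u+\lambda(x-b),&x>b,\end{cases}\qquad y_b=\phi-\Phi_{v,b},\qquad y_b^+=\max(y_b,0).$$
The **information function** is
$$K(b)=\frac{q}{2s^3}\int_I y_b^+(x)^2\,dx .$$
Lowering $\phi$ by $y_b^+$ moves the optimal bid up to $b$, and $K(b)$ is, to first order, the Kullback–Leibler cost of this change. For $\mathcal C_{\rm all}$, the integral is simply $\int_{b^*}^b(\phi-v)^2$.

**Lemma 2.** *On an admissible instance, $K$ is continuous and strictly increasing on a right neighborhood of $b^*$, with $K(b^*)=0$ and $K(b)=o(\Delta(b))$ as $b\downarrow b^*$. If the instance is quadratic with $\alpha<p<\lambda$, then as $h\downarrow0$,*
$$K(b^*+h)\sim\frac{qp^3h^3}{6s^3\chi},\qquad\text{where}\quad\frac1\chi=\frac1{p-\alpha}+\frac1{\lambda-p}.$$

## 3 Known Bid Distribution

All algorithms below start with $B_1=1$. Let $N_t$ be the number of wins before round $t$, let $\hat V_t$ be the mean of the observed values, and set $\epsilon_t=\sqrt{\gamma\log(t-1)/(2N_t)}$. UCBid1 bids $\psi_F(\hat V_t+\epsilon_t)$. ACG suggest a variant based on the Bernoulli divergence $\mathrm{kl}$.

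**Algorithm 1 (kl-UCBid1).** Bid $\psi_F(u_t)$, where
$$u_t=\max\{u\in[\hat V_t,1]:N_t\,\mathrm{kl}(\hat V_t,u)\le\gamma\log(t-1)\}.$$

**Theorem 3.** *For $\gamma>1$, both algorithms are $\gamma$-overbidding on all value laws. On a quadratic instance, kl-UCBid1 satisfies*
$$R_T\sim\frac{\gamma\,v(1-v)}{2sp}\log^2T .$$
*The same holds for UCBid1 with $v(1-v)$ replaced by $1/4$.*

The second logarithm is therefore really incurred. The next result shows that every overbidding strategy incurs it.

**Theorem 4.** *Fix $F$ and $\gamma>0$, and consider a strategy that is $\gamma$-overbidding on all Bernoulli value laws. On every quadratic instance with Bernoulli values,*
$$\liminf_{T\to\infty}\frac{R_T}{\log^2T}\ge\frac{\gamma\,v(1-v)}{2sp}.$$

Unlike the bound of ACG, this one requires no consistency assumption.

## 4 Unknown Bid Distribution

Fix a class $\mathcal C$ from Section 2. The following lower bound allows a general confidence level. It holds even if the law of the values is revealed to the bidder.

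**Theorem 5.** *Let $\ell_t\to\infty$ with $\ell_t=o(t)$, and suppose that a strategy has $\delta_t\le e^{-(1-o(1))\ell_t}$ on $\mathcal C$. On every admissible instance,*
$$\mathbb E\,\Delta(B_t)\ge(1-o(1))\,\Delta\big(K^{-1}(\ell_t/t)\big).$$

To match this bound, we start from a set of plausible bids, as O-UCBid1 does, and screen it with local tests. For a bid $b$, a value $u$ and a function $k\ge0$, define the score
$$\xi_{u,b,k}(m)=\int_m^1k(x)\,dx-k(m)\big(\Phi_{u,b}(m)-m\big),$$
with the convention $0\cdot\infty=0$. For $\mathcal C_{\rm all}$ and $k=\mathbb 1_{(x,b]}$, a direct computation gives
$$\xi_{u,b,k}(m)=(u-x)\mathbb 1\{m\le x\}-(u-b)\mathbb 1\{m\le b\}.\tag{1}$$
This is the gain from shading the bid $b$ down to $x$. Our tests combine several amounts of shading. Let
$$\Theta_t=\{0\}\cup\{e^{-i/\log t}:i=0,\dots,\lceil\log^2t\rceil\},$$
and let $\mathcal K_t(b)$ be the set of staircase functions
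$$k=\theta\sum_{j=1}^J\mathbb 1_{(b-w_j,\,b+w_j']},\qquad J\le\sqrt{\log t},\quad\theta,w_j,w_j'\in\Theta_t .$$
If $\lambda=\infty$, we require $w'_j=0$ and $J\theta\le1$. Otherwise we require $J\theta\le1/\lambda$. These conditions ensure that $1+\xi_{u,b,k}\ge0$ on $[0,1]$ whenever $u\le1$.

**Algorithm 2 (S-UCBid1).** Let $\hat F_t$ be the empirical CDF of $M_1,\dots,M_{t-1}$. Set $\bar V_t=\min(1,\hat V_t+\epsilon_t)$ and $\bar U_t(b)=(\bar V_t-b)\hat F_t(b)$.

1. Form $A_t=\{b\in[0,\bar V_t]:\bar U_t(b)\ge\max\bar U_t-6\epsilon_t\}$.
2. Reject $b\in A_t$ if $\prod_{i<t}\big(1+\xi_{\bar V_t,b,k}(M_i)\big)>t^\gamma$ for some $k\in\mathcal K_t(b)$.
3. Bid the supremum of the remaining points, or $\min A_t$ if none remains.

**Theorem 6.** *For $\gamma>1$, S-UCBid1 is $\gamma$-overbidding on $\mathcal C$. Its regret is $O(\sqrt{T\log T})$ on every instance of the class with $F(b^*)>0$. On every admissible instance,*
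$$R_T\sim\sum_{t=t_0}^T\Delta\Big(K^{-1}\Big(\frac{\gamma\log t}{t}\Big)\Big),$$
*where $t_0$ is any index beyond which the terms are defined.*

By Theorem 5, this sum is the optimal regret of $\gamma$-overbidding strategies. Lemmas 1 and 2, together with $\sum_{t\le T}(\log t/t)^{2/3}\sim3T^{1/3}\log^{2/3}T$, make it explicit in the quadratic case.

**Corollary 7.** *Let $\gamma>1$. On an admissible quadratic instance with $\alpha<p<\lambda$, the optimal regret of strategies that are $\gamma$-overbidding on $\mathcal C$ is equivalent to*
$$\frac{3s}{2p}\,(6\chi\gamma\log T)^{2/3}\,(qT)^{1/3}.$$
*Here $\chi=p$ for $\mathcal C_{\rm all}$, $\chi=p-1$ for $\mathcal C_\infty$, and $\chi=(p-1)(\lambda-p)/(\lambda-1)$ for finite $\lambda$.*

We compare this with UCBid1+, which bids $\psi_{\hat F_t}(\hat V_t+\epsilon_t)$. Let $Z$ be the almost surely unique maximizer of $W(x)-x^2$, where $W$ is a two-sided standard Brownian motion. Numerically, $\mathbb EZ^2\approx0.2636$ (Groeneboom and Wellner, 2001).

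**Theorem 8.** *For $\gamma>1$, on every quadratic instance, UCBid1+ satisfies*
$$R_T\sim\frac{3s}{2p}\,(4p)^{2/3}\,\mathbb E[Z^2]\,(qT)^{1/3}.$$

For $\mathcal C_{\rm all}$, the ratio of the two regrets does not depend on the instance:
$$\frac{(\tfrac32\gamma\log T)^{2/3}}{\mathbb EZ^2}\approx4.97\,(\gamma\log T)^{2/3}.$$

A weaker guarantee does not remove this separation. If $\delta_t\to0$ at any speed, Theorem 5 with $\ell_t=\min(\log(1/\delta_t),\log t)$ gives $R_T/T^{1/3}\to\infty$ on every instance of Corollary 7. A strategy that matches the rate of UCBid1+ on even one such instance must therefore give up overbidding.

## 5 Examples

**Uniform bids.** Let $F(x)=x$, with Bernoulli values of mean $1/2$. Then $s=q=1/4$ and $p=2$, and the formulas above give the following asymptotic regrets. They are not finite-horizon estimates.

| Strategy | Regret |
|---|---|
| Best overbidding, $F$ known | $0.25\,\gamma\log^2T$ |
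| Best overbidding on $\mathcal C_3$ | $0.246\,(\gamma\log T)^{2/3}T^{1/3}$ |
| Best overbidding on $\mathcal C_\infty$ | $0.390\,(\gamma\log T)^{2/3}T^{1/3}$ |
| Best overbidding on $\mathcal C_{\rm all}$ | $0.619\,(\gamma\log T)^{2/3}T^{1/3}$ |
| UCBid1+ | $0.125\,T^{1/3}$ |

**Flat and sharp maxima.** Since $(\log F)'=1/(\phi-x)$, the local form of $\phi$ can be prescribed. Suppose that $\phi(b^*+h)-v\sim h^m$ as $h\downarrow0$, with $m>0$. For $\mathcal C_{\rm all}$, we have $K\asymp h^{2m+1}$ and $\Delta\asymp h^{m+1}$. The optimal regret is then of order $T^{m/(2m+1)}(\log T)^{(m+1)/(2m+1)}$. Every exponent in $(0,1/2)$ occurs, and S-UCBid1 attains the optimal constant without knowing $m$.

**The class can change the exponent.** Take $F\in\mathcal C_\infty$ with $\phi(b^*+h)=v+h+h^3$ near $h=0$, so that $p=1$. Overbidding on $\mathcal C_{\rm all}$ costs order $T^{1/3}\log^{2/3}T$. For $\mathcal C_\infty$, we have $y_{b^*+h}(x)=h+(x-b^*)^3$ for $x\le b^*+h$ near $b^*$. Hence $K\asymp h^{7/3}$, and the cost drops to order $T^{1/7}\log^{6/7}T$. The condition $p>\alpha$ is therefore needed for the separation from UCBid1+.

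# Supplementary Material

**Outline.** Appendix A proves the lemmas of Section 2, and Appendix B proves the lower bounds. Appendix C collects concentration results. Appendices D and E analyze the algorithms for known and unknown $F$.

**Notation.** We set $n=t-1$, $D_t=\hat F_t-F$ and $I_b=\{x\in I:y_b(x)\ge0\}$. Integrals with no stated measure are Lebesgue integrals. The constants $c,C>0$ may depend on the instance, the class and $\gamma$.

## A Properties of Regular Instances

**Proof of Lemma 1.** Monotonicity follows as in ACG. Suppose that $u<u'$ and $b'=\psi_F(u')<b=\psi_F(u)$. Adding the two optimality inequalities gives $F(b')=F(b)$. If this number is positive, $b'$ beats $b$ at value $u$. If it is zero, $b$ ties with $b'$ at value $u'$. Both cases contradict the definition of $\psi_F$.

On a regular instance, $U$ is upper semicontinuous on $[0,v]$ and nonpositive on $[v,1]$, and $U(b^*)>0$. Its unique maximizer is therefore separated as claimed. The identity $U'=(v-\phi)f$ on $I$ gives the values at $b^*$ and the local equivalents, and separation then gives the global bounds. As $u\to v$, $(u-b)F(b)$ converges uniformly to $U(b)$, so $\psi_F(u)\to b^*$. Hence $\phi(\psi_F(u))=u$ for $u$ near $v$, which gives the expansion of $\psi_F$. ∎

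Fix an admissible instance. On $I$, the function $y_b$ increases up to $b$ and is nonincreasing afterwards, with maximum $\phi(b)-v$. It is pointwise nondecreasing in $b$. The strict slope conditions give $y_{b^*}(x)<0$ for $x\ne b^*$. Consequently, **$I_b$ is an interval that shrinks to $\{b^*\}$ as $b\downarrow b^*$.**

The next lemma shows that a slightly larger gap provides strictly more information, and that a bounded number of steps suffices to extract it.

**Lemma 9.** *There is a function $g:(1,\infty)\to(0,\infty)$, tending to infinity at infinity, with the following property. Let $b^*<\beta<b$ lie in a fixed small neighborhood of $b^*$, with $Y(b)\ge aY(\beta)$ for some $a>1$. Let $J\ge1/g(a)$ be an integer, and set*
$$H=\phi(\beta)-v,\qquad L_j=\{x\in I:y_b(x)\ge jH/J\},\qquad k=\frac HJ\sum_{j=1}^J\mathbb 1_{L_j}.$$
*Then each $L_j$ is an interval containing $[\beta,b]$, we have $0\le k\le y_b^+$, and*
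$$K(b)\ge\frac q{2s^3}\int k\,y_b^+\ge(1+g(a))K(\beta).$$

*Proof.* The claim about $L_j$ follows from unimodality and $y_b(\beta)\ge y_\beta(\beta)=H$. By construction,
$$\min(H,\,y_b-H/J)\le k\le y_b^+,$$
which gives the first inequality. We prove the second separately for each type of class.

For $\mathcal C_{\rm all}$, take $g(a)=(a-1)/2$. Here $y_b=\phi-v$ on $[b^*,b]$. Splitting the integral at $\beta$ gives
$$\int ky_b^+\ge\int(y_\beta^+)^2-\frac HJY(\beta)+H\big(Y(b)-Y(\beta)\big)\ge\int(y_\beta^+)^2+g(a)HY(\beta).$$
We conclude using $HY(\beta)\ge\int(y_\beta^+)^2$.

For $\mathcal C_\lambda$, there is a constant $\Lambda$ such that $x-b^*\le\phi(x)-v\le\Lambda(x-b^*)$ on a right neighborhood of $b^*$. With $h=\beta-b^*$,
$$\frac{(a-1)h^2}2\le Y(b)-Y(\beta)\le\frac\Lambda2\big((b-b^*)^2-h^2\big).$$
Since $H\le\Lambda h$, this yields $b-\beta\ge g(a)H$ with $g(a)=\big(\sqrt{1+(a-1)/\Lambda}-1\big)/\Lambda$. The slopes of $\Phi$ are at least $1$, so $y_b\ge y_\beta+g(a)H\ge y_\beta+H/J$. Therefore $k\ge y_\beta^+$, and
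$$\int ky_b^+\ge\int y_\beta^+\big(y_\beta^++g(a)H\big)\ge(1+g(a))\int(y_\beta^+)^2.\qquad∎$$

**Proof of Lemma 2.** Continuity follows from dominated convergence. We have $K(b^*)=0$ and $K(b)>0$ for $b>b^*$, so Lemma 9 gives strict monotonicity. The integral $\int(y_b^+)^2$ is at most $(\phi(b)-v)Y(b)$ for $\mathcal C_{\rm all}$, and at most $2\Lambda^2|I_b|Y(b)$ for $\mathcal C_\lambda$. Both bounds are $o(Y(b))$.

In the quadratic case, let $b=b^*+h$. The functions $x\mapsto y_b(b+hx)/h$ converge to $p+(p-\alpha)x$ for $x\le0$, and to $p-(\lambda-p)x$ for $x>0$. By unimodality, their positive parts are uniformly bounded and supported in a fixed compact set. The squared positive part of the limit has integral $p^3/(3\chi)$, and dominated convergence concludes. ∎

## B Lower Bounds

Let $\mathbb P$ and $\mathbb P'$ be the laws, in two environments, of the observations before round $t$ and the internal randomness of the strategy. Let $L=\log(d\mathbb P/d\mathbb P')$. Splitting according to whether $L\le z$ gives
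$$\mathbb P(B_t<b)\le e^z\,\mathbb P'(B_t<b)+\mathbb P(L>z).\tag{2}$$

### B.1 Proof of Theorem 4

We may assume that the lower limit is finite. Let $T\to\infty$ along a sequence attaining it, so that $R_T=O(\log^2T)$. Fix $\varepsilon\in(0,1/2)$. All limits below are uniform in $t\in[T^\varepsilon,T]$.

The martingale $N_t-\sum_{i<t}F(B_i)$ has variance at most $t$, and $(F(b)-q)^2\le C\Delta(b)$ by Lemma 1. The Cauchy–Schwarz inequality gives
$$\mathbb E|N_t-qn|\le\sqrt t+C\sqrt{tR_T}=o(t).$$
As the alternative, take Bernoulli values of mean
$$v_t=v+\sqrt{2(1-2\varepsilon)\gamma v(1-v)\log t/(qt)}.$$
Then $\mathrm{kl}(v,v_t)\sim(1-2\varepsilon)\gamma\log t/(qt)$. The difference $L-N_t\,\mathrm{kl}(v,v_t)$ is a sum of martingale increments with total variance $O(t(v_t-v)^2)=O(\log t)$. Hence $L/\log t\to(1-2\varepsilon)\gamma$ in probability.

Inequality (2) with $z=(1-\varepsilon)\gamma\log t$ now gives $\mathbb P(B_t<\psi_F(v_t))\to0$. By Lemma 1,
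$$\mathbb E\Delta(B_t)\ge(1-o(1))\frac{q(v_t-v)^2}{2sp}=(1-2\varepsilon-o(1))\frac{\gamma v(1-v)}{sp}\,\frac{\log t}t .$$
Finally, $\sum_{T^\varepsilon\le t\le T}\log t/t\sim\frac{1-\varepsilon^2}2\log^2T$. Letting $\varepsilon\to0$ proves the theorem. ∎

### B.2 Proof of Theorem 5

**Lemma 10.** *For $b>b^*$ close to $b^*$, there is a CDF $G$ with $dG=(1+\zeta)\,dF$ such that every strategy satisfies $\mathbb P_G(B_t<b)\le\delta_t$ for all $t$, the value law being unchanged. As $b\downarrow b^*$, we have $\|\zeta\|_\infty\to0$ and $\int\zeta^2dF\sim2K(b)$.*

*Proof.* Set $r(x)=y_b^+(x)/(\phi(x)-x-y_b^+(x))$ on $I_b$, and $r=0$ elsewhere. The denominator tends to $s$ uniformly on $I_b$. Define
$$\Gamma(x)=\int_x^1r\,\frac fF,\qquad G=Fe^{-\Gamma}.$$
Then $G$ is a CDF and $1+\zeta=(1+r)e^{-\Gamma}$. Since $G'/G=(1+r)f/F$ on $I$, the function $\phi$ associated with $G$ is $\phi-y_b^+=\min(\phi,\Phi_{v,b})$.

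We have $\|r\|_\infty\to0$ and $\int r^2dF\sim2K(b)$. By Cauchy–Schwarz,
$$\|\Gamma\|_\infty\le C|I_b|^{1/2}K(b)^{1/2}=o\big(K(b)^{1/2}\big).$$
This proves the claims on $\zeta$.

Consider first $\mathcal C_{\rm all}$. Since $G\to F$ uniformly, all maximizers of the new utility lie in $I$. On $I$, this utility increases up to $b^*$, is constant on $[b^*,b]$, and decreases afterwards. Hence $\psi_G(v)=b$, and $\mathbb P_G(B_t<b)\le\delta_t$.

For $\mathcal C_\lambda$, we approximate $G$ from within the class. For $\tau<1$ close to $1$, construct $G_\tau$ in the same way with $\tau y_b^+$ in place of $y_b^+$. If $\lambda=\infty$, first remove the jump of $y_b^+$ at $b$ by letting it decrease linearly to zero on $[b,b+1-\tau]$.

The resulting function $\phi_\tau$ is continuous. Outside the added interval, it equals $(1-\tau)\phi+\tau\min(\phi,\Phi_{v,b})$. On that interval, it is $\phi$ plus an increasing function. Its difference quotients therefore lie in $(1,\lambda)$, so $G_\tau\in\mathcal C_\lambda$.

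As $\tau\uparrow1$, $\phi_\tau(b)\to v$, and thus $\psi_{G_\tau}(v)\to b$. Also, $G_\tau\to G$ in total variation by dominated convergence. For fixed $t$ and $b'<b$, it follows that
$$\mathbb P_G(B_t<b')=\lim_{\tau\uparrow1}\mathbb P_{G_\tau}(B_t<b')\le\delta_t .$$
Letting $b'\uparrow b$ concludes. ∎

To prove the theorem, fix $a>1$ and choose $\varepsilon>0$ with $(1-2\varepsilon)(1+g(a))>1$. Set
$$\beta_t=K^{-1}(\ell_t/t),\qquad b_t=K^{-1}\big((1-2\varepsilon)\ell_t/t\big).$$
Use the alternative of Lemma 10 at $b_t$, so that $L=-\sum_{i<t}\log(1+\zeta(M_i))$. Since $\int\zeta\,dF=0$ and $\|\zeta\|_\infty\to0$,
$$\mathbb EL\sim\frac n2\int\zeta^2dF\sim(1-2\varepsilon)\ell_t,\qquad\operatorname{Var}L=O(\ell_t).$$
Chebyshev's inequality and (2), with $z=(1-\varepsilon)\ell_t$, give $\mathbb P(B_t<b_t)\to0$.

The gap $\Delta$ increases to the right of $b^*$ within $I$ and is bounded away from zero outside $I$. Hence $\mathbb E\Delta(B_t)\ge(1-o(1))\Delta(b_t)$.

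If $Y(\beta_t)\ge aY(b_t)$, Lemma 9 would give $K(\beta_t)\ge(1+g(a))K(b_t)>K(\beta_t)$, which is impossible. Thus $Y(b_t)>Y(\beta_t)/a$, and $\Delta(b_t)\ge(1/a-o(1))\Delta(\beta_t)$ by Lemma 1. Letting $a\downarrow1$ concludes. ∎

## C Preliminary Results

We use two published inequalities. Theorem 10 of Garivier and Cappé (2011) applies to predictably selected samples in $[0,1]$. For any strategy with $B_1=1$ and all large $t$, it states that the index of Algorithm 1 satisfies
$$\mathbb P(u_t<v)\le e\lceil\gamma\log^2n\rceil\,n^{-\gamma}.\tag{3}$$
The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality states that $\mathbb P(\|D_t\|_\infty>x)\le2e^{-2nx^2}$ (Massart, 1990).

Pinsker's inequality gives $u_t\le\hat V_t+\epsilon_t$. Applying (3) to both $V_i$ and $1-V_i$ shows that the event
$$\mathcal E_t=\Big\{|\hat V_t-v|\le\epsilon_t,\ \ \|D_t\|_\infty\le\sqrt{\gamma\log n/(2n)}\Big\}$$
fails with probability $O(t^{-\gamma}\log^2t)$, uniformly over all environments.

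**Lemma 11.** *Let $\gamma>1$, and suppose that $\mathbb P(F(B_t)<c_0)=O(1/t)$ for some $c_0>0$. Then $\mathcal G_t=\mathcal E_t\cap\{N_t\ge c_0t/8\}$ has probability $1-O(1/t)$. On $\mathcal G_t$, the quantities $\epsilon_t$, $|\hat V_t-v|$ and $\|D_t\|_\infty$ are at most $C\sqrt{\log t/t}$.*

*Proof.* The expected number of rounds $i\in[t/2,t)$ with $F(B_i)<c_0$ is $O(1)$. By Markov's inequality, $\sum_{i<t}F(B_i)\ge c_0t/4$ with probability $1-O(1/t)$. Chebyshev's inequality, applied to $N_t-\sum_{i<t}F(B_i)$, gives the first claim. The second follows from the definitions. ∎

The next bound is a standard sharpening of the local DKW inequality used by ACG.

**Lemma 12.** *If $x_0<x_1$ and $F(x_1)-F(x_0)\le\pi$, then for every $\rho>0$,*
$$\mathbb P\Big(\sup_{x,x'\in[x_0,x_1]}|D_t(x)-D_t(x')|>\rho\Big)\le4\exp\Big(-\frac{n\rho^2}{32\pi+8\rho}\Big).$$

*Proof.* Let $N$ count the observations in $(x_0,x_1]$. Let $F_0$ and $\hat F_0$ be the true and empirical CDFs conditional on this interval. For $x\in[x_0,x_1]$,
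$$n\big(D_t(x)-D_t(x_0)\big)=N\big(\hat F_0(x)-F_0(x)\big)+(N-\mathbb EN)F_0(x).\tag{4}$$
Put $z=n\rho/4$. By Bernstein's inequality, $|N-\mathbb EN|>z$ has probability at most $2e^{-z^2/(2n\pi+2z)}$. Conditionally on any value $N\le n\pi+z$, DKW gives the same bound for the event $N\|\hat F_0-F_0\|_\infty>z$. Outside these events, the supremum is at most $4z/n=\rho$. ∎

## D Known $F$: Proof of Theorem 3

Let $u$ denote the index used at round $t$, either $u_t$ or $\hat V_t+\epsilon_t$. Overbidding follows from (3) and the monotonicity of $\psi_F$. Lemma 11 therefore applies with $c_0=q$, and $|u-v|\le C\sqrt{\log t/t}$ on $\mathcal G_t$. It follows that $B_t\to b^*$ and $N_t/t\to q$ in probability.

The martingale $N_t(\hat V_t-v)$ has variance at most $t$, so $\hat V_t-v=O_{\mathbb P}(t^{-1/2})$. Together with a second-order expansion of $\mathrm{kl}$, this gives
$$\frac t{\log t}(u-v)^2\to\frac{2\gamma\sigma^2}q\quad\text{in probability},$$
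where $\sigma^2=v(1-v)$ for kl-UCBid1 and $\sigma^2=1/4$ for UCBid1. The left side is bounded on $\mathcal G_t$, and the complement of $\mathcal G_t$ contributes $O(1/t)$ to the expected gap. Since $\Delta(\psi_F(u))\sim q(u-v)^2/(2sp)$, we obtain
$$\mathbb E\Delta(B_t)\sim\frac{\gamma\sigma^2}{sp}\,\frac{\log t}t .$$
Summing over $t$ concludes. ∎

## E Unknown $F$

### E.1 Proof of Theorem 6

**Step 1: overbidding.** Consider any environment of the class. We may assume $v>0$, since otherwise $b^*=0$. We first check that $\int\xi_{v,b^*,k}\,dF\le0$ for all $k\in\mathcal K_t(b^*)$.

For $\mathcal C_{\rm all}$, identity (1) shows that this mean is $\theta\sum_j\big(U(b^*-w_j)-U(b^*)\big)\le0$, where $U=0$ at negative arguments.

Whenever $F$ has a positive density on the support of $k$ in $(0,1)$ and no atom there, Fubini's theorem gives
$$\int\xi_{u,b,k}\,dF=\int k\,(\phi-\Phi_{u,b})\,dF.\tag{5}$$
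For $\mathcal C_\lambda$, the slope conditions and $\phi(b^*)=v$ imply $\phi\le\Phi_{v,b^*}$, so the mean is again nonpositive.

Each product $\prod_{i<t}(1+\xi_{v,b^*,k}(M_i))$ is thus nonnegative with mean at most one. There are $\exp(O(\sqrt{\log t}\,\log\log t))=t^{o(1)}$ staircases. By Markov's inequality, the probability that any of these products exceeds $t^\gamma$ is at most $t^{-\gamma+o(1)}$.

On $\mathcal E_t$, we have $v\le\bar V_t\le v+2\epsilon_t$ and $\|\bar U_t-U\|_\infty\le3\epsilon_t$. Hence $b^*\in A_t$, and $\Delta\le12\epsilon_t$ on $A_t$. Replacing $v$ by $\bar V_t$ can only decrease the factors of the products, which remain nonnegative. So $b^*$ survives the screening except with probability $t^{-\gamma+o(1)}$, uniformly over the class.

If $q>0$, Lemma 11 now applies with $c_0=q$. The set $A_t$ is closed by upper semicontinuity, so $B_t\in A_t$. Thus $\Delta(B_t)\le C\sqrt{\log t/t}$ on $\mathcal G_t$, which gives $R_T=O(\sqrt{T\log T})$.

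**Step 2: choice of a test.** Fix an admissible instance and let $\beta=K^{-1}(\gamma\log t/t)$. By Lemma 1, there is a deterministic sequence $\eta_t\to0$ such that $A_t\subset[b^*-\eta_t,b^*+\eta_t]$ on $\mathcal G_t$.

Fix $a>1$ and $J=\lceil1/g(a)\rceil$. We work on $\mathcal G_t$ and consider any $b\in(\beta,b^*+\eta_t]$ with $Y(b)\ge aY(\beta)$. All $o(\cdot)$ terms below are deterministic and uniform in $b$. Take $H$, $L_j$ and $k$ from Lemma 9, and put
$$Q=\frac q{2s^3}\int ky_b^+\ \ge\ (1+g(a))\frac{\gamma\log t}t.\tag{6}$$
Since $k\le y_b^+$ and $|I_b|\to0$,
$$\int k^2\le\frac{2s^3}qQ,\qquad\int k=o(\sqrt Q).\tag{7}$$

We now turn $k/s^2$ into an element $\tilde k$ of $\mathcal K_t(b)$. Round the height $H/(Js^2)$, and the distances from $b$ to the endpoints of each $L_j$, down to $\Theta_t$. Since $H\to0$, the result belongs to $\mathcal K_t(b)$ for large $t$, and $0\le\tilde k\le k/s^2$.

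Rounding a number in $[1/t,1]$ loses at most a fraction $1/\log t$ of it. The height lies in this range, because $K(\beta)\le CH^2$. Since $y_b$ decreases away from $b$, shortening one side of $L_j$ by a given fraction loses at most that fraction of the integral of $y_b$ over that side. A side shorter than $1/t$ contributes $o(1/t)$. Therefore
$$\int\tilde k\,y_b^+\ge(1-o(1))\,s^{-2}\int ky_b^+-o(1/t).\tag{8}$$

**Step 3: mean of the test statistic.** Write $\xi=\xi_{\bar V_t,b,\tilde k}$. On $I_b$, we have $f=q/s+o(1)$ and $\Phi_{\bar V_t,b}(m)-m=s+o(1)$. By (6), $\bar V_t-v=O(\sqrt Q)$. Equations (5), (7) and (8) give
$$\int\xi\,dF=\int\tilde k\,y_b^+\,dF-(\bar V_t-v)\int\tilde k\,dF\ge(2-o(1))Q.$$
They also give
$$\|\xi\|_{L^2(F)}\le\int\tilde k+(s+o(1))\|\tilde k\|_{L^2(F)}\le(1+o(1))\sqrt{2Q}.$$
As $\|\xi\|_\infty=O(H)=o(1)$, we have $\log(1+\xi)\ge\xi-(\frac12+o(1))\xi^2$. Hence
$$\int\log(1+\xi)\,dF\ge(1-o(1))Q.\tag{9}$$

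**Step 4: fluctuations, uniformly in $b$.** For $z\ge1$, let $\Omega_t(z)$ be the event
$$|D_t(x)-D_t(\beta)|\le C_1\Big(\sqrt{|x-\beta|\,z/t}+z/t\Big)\quad\text{for all }x\in I.$$
Apply Lemma 12 to the intervals $I\cap[\beta-2^i/t,\beta+2^i/t]$ for $0\le i\le\lceil\log_2t\rceil$. For a suitable constant $C_1$, this gives $\mathbb P(\Omega_t(z)^c)\le Ce^{-z}\log t$.

The function $\log(1+\xi)$ is left-continuous, has bounded variation, and vanishes at $1$. We can therefore write $\log(1+\xi(m))=\mu([m,1))$ for a signed measure $\mu$. By Fubini's theorem,
$$\int\log(1+\xi)\,dD_t=D_t(\beta)\log(1+\xi(0))+\int\big(D_t(x)-D_t(\beta)\big)\,\mu(dx).$$
The first term is $o(Q)$, because $|D_t(\beta)|=O(\sqrt Q)$ and $\xi(0)=\int\tilde k=o(\sqrt Q)$.

For the second term, note that $\xi$ is a sum of $J$ functions. The $j$th has total variation at most $CH/J$, carried by $L_j$. The map $x\mapsto\log(1+x)$ is $2$-Lipschitz on the range of $\xi$. So $|\mu|$ is dominated by a sum of $J$ measures, the $j$th of mass at most $CH/J$ and carried by $L_j$.

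Each $L_j$ contains $\beta$, and $(H/J)|L_j|^{1/2}\le\|k\|_2\le C\sqrt Q$. On $\Omega_t(z)$, we obtain
$$\Big|\int\log(1+\xi)\,dD_t\Big|\le o(Q)+C\big(J\sqrt{Qz/t}+Hz/t\big),\tag{10}$$
where $C$ does not depend on $a$.

**Step 5: conclusion.** The logarithm of the product in Algorithm 2 is $n\int\log(1+\xi)\,d\hat F_t$. We apply (9) and (10) twice.

First, take any $a>1$ and $z=\sqrt{\log t}$. The right side of (10) is $o(Q)$. The logarithm of the product is then at least $(1-o(1))nQ$, which exceeds $\gamma\log t$ for large $t$ by (6). With probability $1-o(1)$, all bids $b\in A_t$ with $b>b^*$ and $Y(b)\ge aY(\beta)$ are therefore rejected.

Second, take $z=2\log t$ and a large constant $a=a_0$, so that $J=1$. The right side of (10) is at most $\big(C/\sqrt{g(a_0)}+o(1)\big)Q$. If $a_0$ is large enough, the logarithm of the product is at least $nQ/2>\gamma\log t$. The same conclusion thus holds for $a_0$ with probability $1-O(1/t)$.

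By Step 1, $b^*$ survives with probability $1-O(1/t)$. Combining these facts with $\Delta\sim(q/s)Y$ gives
$$\mathbb E\Delta(B_t)\le(a+o(1))\Delta(\beta)+o(1)\,a_0\Delta(\beta)+O(1/t).$$
By Lemma 2, $\Delta(\beta)\,t/\log t\to\infty$. The last term is therefore negligible, and the series in the theorem diverges. Letting $a\downarrow1$ and using Theorem 5, we obtain $\mathbb E\Delta(B_t)\sim\Delta(\beta)$. Summing over $t$ concludes. ∎

### E.2 Proof of Theorem 8

Let $u=\hat V_t+\epsilon_t$. We first bound the winning rate as ACG do. On $\mathcal E_t$, we have $u\ge v$ and $u\hat F_t(B_t)\ge(u-b^*)\hat F_t(b^*)$. Hence $\hat F_t(B_t)\ge s\hat F_t(b^*)$, and $F(B_t)\ge sq/2$ for large $t$. Lemma 11 therefore applies.

The bid $B_t$ maximizes
$$\begin{aligned}S_t(b)&=(u-b)\hat F_t(b)-(u-b^*)\hat F_t(b^*)\\&=-\Delta(b)+(u-b^*)\big(D_t(b)-D_t(b^*)\big)+(u-v)(F(b)-q)-(b-b^*)D_t(b).\end{aligned}$$
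On $\mathcal G_t$, the last two terms are $O(|b-b^*|\sqrt{\log t/t})$, and $u-b^*\to s$.

**Tails.** Let $X_t=t^{1/3}(B_t-b^*)$. For large $t$, on $\mathcal G_t\cap\{|X_t|>1\}$, the inequality $S_t(B_t)\ge0$ and Lemma 1 imply
$$|D_t(B_t)-D_t(b^*)|\ge c(B_t-b^*)^2.$$
For $1\le x\le t^{1/3}$, apply Lemma 12 with $\pi=Cxt^{-1/3}$ and $\rho=cx^2t^{-2/3}$. This gives
$$\mathbb P\big(\mathcal G_t,\ x<|X_t|\le2x\big)\le4e^{-c'x^3}.$$
Summing over dyadic values of $x$ shows that $X_t$ is tight and that $X_t^2\mathbb 1_{\mathcal G_t}$ is uniformly integrable.

**Limit law.** Use (4) on an interval of length proportional to $t^{-1/3}$ around $b^*$. The central limit theorem for $N$ and Donsker's theorem for $\hat F_0$, conditionally on $N$, give
$$t^{2/3}\big(D_t(b^*+xt^{-1/3})-D_t(b^*)\big)\Rightarrow\sqrt{q/s}\,W(x),$$
uniformly on compact sets. In the same sense,
$$t^{2/3}S_t(b^*+xt^{-1/3})\Rightarrow\sqrt{qs}\,W(x)-\frac{qp}{2s}x^2 .$$
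The argmax theorem (Kim and Pollard, 1990, Theorem 2.7) states that, under such convergence, tight maximizers converge in law when the limit is continuous, tends to $-\infty$ at infinity and has a unique maximizer. Brownian scaling then gives
$$X_t\Rightarrow s\Big(\frac4{qp^2}\Big)^{1/3}Z.$$

The complement of $\mathcal G_t$ contributes $O(1/t)$ to the expected gap. Uniform integrability and Lemma 1 yield
$$t^{2/3}\,\mathbb E\Delta(B_t)\to\frac{qp}{2s}\,s^2\Big(\frac4{qp^2}\Big)^{2/3}\mathbb EZ^2=\frac{s\,q^{1/3}}{2p}(4p)^{2/3}\,\mathbb EZ^2 .$$
The theorem follows from $\sum_{t\le T}t^{-2/3}\sim3T^{1/3}$. ∎
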